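# Lower Bounds on the Cost of the Model Order in Universal Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Singer and Feder showed that, on any sequence bounded by $A$, a weighted average of the recursive least squares (RLS) predictors of orders $1,\dots,M$ accumulates at most $8A^2\ln M$ more squared error than the best of them. We determine how far this guarantee can be strengthened. The competitors are regularized, unclipped, growing-memory RLS predictors, and the following statements are for fixed $M\ge2$, fixed regularization, and data length $n\to\infty$. Against the best fixed order, the minimax excess error tends to exactly $2A^2\ln M$, the value for unrelated experts. Against the best order that grows with time, it is $2A^2(M-1)\ln\ln n+O(1)$, which is exponentially below the bound from expert tracking. If the order may fall even once, it is at least $(2-o(1))A^2\ln n$. Finally, weighting cannot be replaced by selection. Every rule that picks one order at each time, even at random, trails the best fixed order by at least $(\sqrt{2/(\pi e)}-o(1))A^2\ln n$ in expectation on some sequence.

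**Index Terms**—Individual sequences, least squares methods, lower bounds, model order, prediction methods, universal methods.

## I. INTRODUCTION

A linear predictor estimates the next sample of a signal from the last $k$ samples. When its coefficients are learned from the data, the order $k$ trades the quality of the eventual fit against the errors made while learning. This paper concerns the price of not knowing which order to use.

Let $|x[t]|\le A$, with $x[t]=0$ for $t\le0$, and let $\phi_k[t]=(x[t-1],\dots,x[t-k])^T$. For a regularization constant $0<\delta\le A^2$, the *batch* error of order $k$ is

$$E_k(t)=\min_c\Big\{\delta\|c\|^2+\sum_{s\le t}(x[s]-c^T\phi_k[s])^2\Big\}.$$

The RLS predictor $\hat x_k[t]=c_k[t]^T\phi_k[t]$ uses the minimizer for the preceding samples, namely

$$c_k[t]=R_k[t]^{-1}r_k[t],\qquad R_k[t]=\delta I+\sum_{s<t}\phi_k[s]\phi_k[s]^T,\qquad r_k[t]=\sum_{s<t}x[s]\phi_k[s].$$

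The *sequential* error of any causal predictor $\hat x$ is $l_n(\hat x)=\sum_{t\le n}(x[t]-\hat x[t])^2$.

Criteria such as predictive least squares (PLS) [2] and minimum description length (MDL) [3] select a single order. Singer and Feder [1] instead averaged all orders up to $M$, with weights determined by past performance, and came within $8A^2\ln M$ of $\min_k l_n(\hat x_k)$. Their experiments also show the weight moving from low to high orders as data accumulate, and the average doing better than PLS and MDL.

Three questions follow. Is the term $\ln M$ necessary, given how closely the competitors are related? Can the guarantee be extended to an order that changes with time? Could a better selection rule match the average?

To pose the first two, call a map $\theta:\{1,\dots,n\}\to\{1,\dots,M\}$ a *schedule*, and put $\hat x_\theta[t]=\hat x_{\theta(t)}[t]$. The minimax redundancy of a class $\Theta$ of schedules is

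$$\rho_n(\Theta)=\inf_{\hat x}\sup_x\Big\{l_n(\hat x)-\min_{\theta\in\Theta}l_n(\hat x_\theta)\Big\}.$$

The zero sequence shows that $\rho_n\ge0$. We study the constant schedules $\Theta_{\rm fix}$, the nondecreasing schedules $\Theta_{\rm up}$, and the schedules $\Theta_{\rm one}$ with at most one change.

Section II reviews earlier bounds and the facts about RLS that we need. Section III answers the three questions. Section IV shows that the predictor for growing orders needs only $O(M)$ operations per sample beyond the RLS outputs. Section V gives two explicit sequences, and Section VI lists what remains open.

## II. AN OVERVIEW OF REDUNDANCY BOUNDS

Given $K$ predictors with values in $[-A,A]$, Vovk's aggregating algorithm [4]–[6] produces a predictor with values in $[-A,A]$ such that, at every time $t$,

$$l_t(\hat x)\le\min_i l_t(\hat x^{(i)})+2A^2\ln K. \tag{1}$$

This improvement by a factor of four was noted in [1]. The asymptotically matching lower bound of [5] lets an adversary choose the experts' predictions as well as the data. It does not apply here, since RLS predictions are known functions of the data. The lower bounds of order $\ln n$ for linear prediction and regression [6], [8], [9] do not apply either, since they concern the best batch coefficients. We know of no earlier lower bound on $\rho_n$.

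For competitors that change with time, (1) and the tracking algorithms of [10] charge on the order of $\ln n$ per change. For $\Theta_{\rm up}$ and fixed $M$, (1) gives $2A^2(M-1)\ln n+O(1)$. Van Erven, Grünwald, and de Rooij [11] identified the advantage of moving from small to large models, which they called the catch-up phenomenon. Van der Pas and Grünwald [12] obtained a risk of order $(\ln\ln n)/n$ for the associated selection criterion. Those risk bounds assume random data, whereas our bound holds for every bounded sequence. Our predictor triggers changes by a difference of losses rather than by the clock, an idea that appears in the work of Koolen and de Rooij [13].

Selection is known to be inferior to averaging for suitably chosen dictionaries of fixed functions [14]. For RLS predictors the dictionary cannot be chosen, and the largest model imitates all the others.

We close with the standard RLS identities [6], [7], [19]. Let $e_k[t]=x[t]-\hat x_k[t]$, $h_k[t]=\phi_k[t]^TR_k[t]^{-1}\phi_k[t]$, and $\Lambda=\ln(1+nA^2/\delta)$. Then

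$$E_k(t)-E_k(t-1)=\frac{e_k[t]^2}{1+h_k[t]},\qquad \sum_{t\le n}\ln(1+h_k[t])\le k\Lambda, \tag{2}$$

$$c_k[t+1]-c_k[t]=R_k[t+1]^{-1}\phi_k[t]\,e_k[t]. \tag{3}$$

Let $\bar x_k$ be $\hat x_k$ clipped to $[-A,A]$. Its squared error at any time is at most $\min(e_k^2,4A^2)$, and hence at most $e_k^2/(1+h_k)+4A^2\ln(1+h_k)$. By (2),

$$l_t(\bar x_k)\le E_k(t)+4A^2k\Lambda,\qquad t\le n. \tag{4}$$

## III. MAIN RESULTS

Throughout, $M\ge2$ and $0<\delta\le A^2$. The symbols $C$ and $\gamma$ denote positive absolute constants.

*Theorem 1 (fixed order):* For all $n$,

$$2A^2\ln M-CA^2M^2n^{-\gamma}\le\rho_n(\Theta_{\rm fix})\le2A^2\ln M.$$

*Theorem 2 (growing order):* For all $n\ge3$,

$$\ln\ln n-2\ln M-C\le\frac{\rho_n(\Theta_{\rm up})}{2A^2(M-1)}\le\ln(1+4M\Lambda)+\frac12 .$$

In particular, $\rho_n(\Theta_{\rm up})=2A^2(M-1)\ln\ln n+O(1)$ for fixed $M$, $A$, and $\delta$.

*Theorem 3 (falling order):* For fixed $M$, $A$, and $\delta$, we have $\rho_n(\Theta_{\rm one})=(2+o(1))A^2\ln n$. The lower bound already holds for schedules that drop once from order $M$ to order $1$.

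A *selection rule* picks an order $k$ at each time, using the past, the value of $n$, and possibly private randomness. It then outputs $\hat x_k[t]$ or $\bar x_k[t]$.

*Theorem 4 (selection):* For fixed $M$, $A$, and $\delta$, every selection rule $\hat x$ has a sequence of length $n$ on which

$$\mathbb E\,l_n(\hat x)-\min_k l_n(\hat x_k)\ge\Big(\sqrt{\frac{2}{\pi e}}-o(1)\Big)A^2\ln n,$$

where the $o(1)$ does not depend on the rule. The rule that always outputs $\bar x_M$ has redundancy at most $4A^2M\Lambda$.

Thus the nesting of the models gives no asymptotic saving against a fixed order, but an exponential saving against a growing one. For fixed $M$, no selection criterion improves in the worst case by more than a constant factor on always using the largest model.

The idea behind the first two lower bounds is to let a randomly chosen RLS predictor generate the data, in the spirit of Dawid's prequential approach [15]. Each sample is a sign whose conditional mean is that predictor's output. Any other predictor must then pay to learn which order is in use. The full price is paid only if the predictions are small, and we arrange this with a preamble on which no predictor can gain. The main step shows that any two orders can be told apart, with constant probability, each time the data length is multiplied by four.

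By rescaling $x$ and $\delta$, we take $A=1$ from now on.

### A. Redundancy and Information

The first lemma adapts the usual bound on mutual information by Hellinger affinities [16].

*Lemma 1:* Fix a past and a finite block of later times. Let $f_\theta$, for $\theta$ in a finite set $\Theta$, be predictors with values in $[-\epsilon,\epsilon]$, where $\epsilon<1$. Under $P_\theta$, let each sample in the block be $\pm1$ with conditional mean $f_\theta[t]$. Put $V_{\theta\theta'}=\sum_t(f_\theta[t]-f_{\theta'}[t])^2$. If $\theta$ is uniform on $\Theta$, then every predictor $\hat x$ satisfies

$$\mathbb E\sum_t\big[(x[t]-\hat x[t])^2-(x[t]-f_\theta[t])^2\big]\ge2(1-\epsilon^2)\ln|\Theta|-4\max_\theta\ln\sum_{\theta'}\big(\mathbb E_\theta e^{-V_{\theta\theta'}/4}\big)^{1/4}.$$

*Proof:* The left side equals $\sum_t\mathbb E(\hat x[t]-f_\theta[t])^2$, which is least when $\hat x[t]$ is the posterior mean of $f_\theta[t]$. The negative entropy of a sign with mean $a$ has second derivative $1/(1-a^2)$. The divergence between signs with means $a,b\in[-\epsilon,\epsilon]$ is therefore at most $(a-b)^2/(2(1-\epsilon^2))$. By the chain rule, the left side is at least $2(1-\epsilon^2)I(\theta;x)$.

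Put $L_{\theta'}=P_{\theta'}(x)/P_\theta(x)$. Since $\sum L_{\theta'}\le(\sum\sqrt{L_{\theta'}})^2$, Jensen's inequality gives

$$I(\theta;x)=\ln|\Theta|-\mathbb E\ln\sum_{\theta'}L_{\theta'}\ge\ln|\Theta|-2\max_\theta\ln\sum_{\theta'}\mathbb E_\theta\sqrt{L_{\theta'}}.$$

Fix $\theta'$ and write $L=L_{\theta'}$. Let $Q$ be the product over $t$ of the one-step affinities

$$\tfrac12\sqrt{(1+a)(1+b)}+\tfrac12\sqrt{(1-a)(1-b)},\qquad a=f_\theta[t],\quad b=f_{\theta'}[t].$$

Each affinity has square at most $1-(a-b)^2/4$, so $Q^2\le e^{-V_{\theta\theta'}/4}$. Both $L$ and $\sqrt L/Q$ have mean one under $P_\theta$. Hölder's inequality applied to $\sqrt L=(\sqrt L/Q)^{1/2}L^{1/4}(Q^2)^{1/4}$ yields $\mathbb E_\theta\sqrt L\le(\mathbb E_\theta Q^2)^{1/4}$. ■

### B. A Source Driven by RLS

Let $N=\lfloor\sqrt n\rfloor$ and $\epsilon=N^{-1/8}$. We consider schedules made of at most $J\ge1$ constant stretches, and assume

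$$(100M)^{J+1}\le1/\epsilon. \tag{5}$$

The *preamble* consists of $N$ blocks, each a fair random sign followed by $M$ zeros. Throughout it $r_k=0$, so every order predicts zero and loses exactly $N$. Every other predictor loses at least $N$ on average. At its end, $R_k=(\delta+N)I$.

Relabel the remaining times as $t=N,\dots,n'$, where $n'=n-NM-1\ge n/2$. The samples at these times will be signs. Let $S_j[t]=\sum_{s<t}x[s]x[s-j]$, which is the $j$th entry of $r_k[t]$. Let $\sigma$ be the first $t\ge N$ at which

$$|S_j[t]|>\frac{\epsilon t}{4M}\quad\text{for some }j\le M,$$

with $\sigma=\infty$ if this never happens. The event $\{\sigma\le t\}$ depends only on samples before $t$.

The diagonal entries of $R_k[t]$ are within $M$ of $t$, and each off-diagonal entry is within $M$ of some $S_j[t]$. For $t\le\sigma$, all entries of $R_k[t]-tI$ and of $r_k[t]$ are therefore at most $\epsilon t/(2M)$ in magnitude. Consequently,

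$$\|R_k[t]-tI\|\le\epsilon t/2,\qquad|\hat x_k[t]|\le\sqrt M\,\|R_k[t]^{-1}\|\,\|r_k[t]\|\le\epsilon. \tag{6}$$

Define $f_\theta[t]=\hat x_\theta[t]\,1\{t<\sigma\}$, and let $P_\theta$ be the law in Lemma 1. Under $P_\theta$, the variables $\xi[t]=x[t]-f_\theta[t]$ are martingale differences with conditional variance at most one.

*Lemma 2:* Under (5), $P_\theta(\sigma\le n')\le2M^2/\sqrt N$.

*Proof:* Put $\lambda=N^{-1/4}$ and consider the martingales

$$X_j[t]=\sum_{N\le s<t}x[s-j]\,\xi[s],\qquad B_k[t]=\sum_{N\le s<t}R_k[s+1]^{-1}\phi_k[s]\,\xi[s].$$

The Hájek–Rényi–Chow inequality [18] gives

$$P_\theta\big(\max_t|X_j[t]|/t>\lambda\big)\le\lambda^{-2}\sum_{t>N}\frac{\mathbb E_\theta(X_j[t]-X_j[t-1])^2}{t^2}\le N^{-1/2}.$$

By the matrix inversion lemma, $\|R_k[s+1]^{-1}\phi_k[s]\|^2\le\operatorname{tr}(R_k[s]^{-1}-R_k[s+1]^{-1})$, and these traces sum to at most $M/N$. Doob's inequality then gives $P_\theta(\max_t\|B_k[t]\|>\lambda)\le M/\sqrt N$. Outside an event of probability $2M^2/\sqrt N$, we thus have $|X_j[t]|\le\lambda t$ and $\|B_k[t]\|\le\lambda$ for all $j,k,t$. We show that $\sigma>n'$ in this case.

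Suppose that $|f_\theta[s]|\le b$ for $N\le s<t$, where $\lambda\le b\le\epsilon/(8M)$. Then $|S_j[s]|\le\lambda s+bs\le2bs$ for $N\le s\le t$. Together with (6), this gives

$$t<\sigma\qquad\text{and}\qquad\|c_k[t]\|\le3\sqrt M\,b\quad\text{for all }k. \tag{7}$$

Let $b_i=(5M)^i\lambda$, so that $b_J\le\epsilon/(8M)$ by (5). We claim, by induction on $t$, that $|f_\theta[t]|\le b_i$ on the $i$th stretch of $\theta$. Let that stretch start at $\tau$ and have order $k$. By (7) and the induction hypothesis, $t<\sigma$ and $\|c_k[\tau]\|\le3\sqrt M\,b_{i-1}$. Since $e_k[s]=\xi[s]$ for $\tau\le s<t$, (3) gives $c_k[t]=c_k[\tau]+B_k[t]-B_k[\tau]$. Hence

$$|f_\theta[t]|\le\sqrt M\,(3\sqrt M\,b_{i-1}+2\lambda)\le b_i.$$

This proves the claim, and (7) gives $\sigma>n'$. ■

Let $m=\lfloor(\ln n)/3\rfloor$, and call the intervals $[4^iN,4^{i+1}N)$, $i=1,\dots,m$, *cells*. By (5), they all end before $n'$.

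*Lemma 3:* There is an absolute constant $\kappa>0$ with the following property. Assume (5), and let $\theta,\theta'$ be constant on each cell and differ on $H$ cells. Then

$$\mathbb E_\theta e^{-V_{\theta\theta'}/4}\le e^{-4\kappa H}+200M^2/\sqrt N.$$

*Proof:* Take a cell $[\tau,4\tau)$ on which the schedules differ, and let their two orders be $p<q$. Condition on a past before $\tau$ for which $P_\theta(\sigma\le n'\mid\text{past})\le0.01$. Put

$$\Delta=f_{\theta'}-f_\theta,\qquad V[t]=\sum_{\tau\le s<t}\Delta[s]^2,\qquad W[t]=\sum_{\tau\le s<t}\xi[s]\Delta[s].$$

We claim that, conditionally,

$$P_\theta\big(V[4\tau]>10^{-4}\big)>0.01. \tag{8}$$

Suppose not. Stop $W$ just before $V$ would exceed $10^{-4}$. By Doob's inequality, the stopped martingale exceeds $0.1$ in magnitude with probability at most $0.01$. The event

$$\mathcal G=\big\{\sigma>n',\ V[4\tau]\le10^{-4},\ \max_{\tau\le t\le4\tau}|W[t]|\le0.1\big\}$$

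therefore has probability at least $0.97$.

We first show that the two coefficient vectors move apart on $\mathcal G$. Let $d[t]=c_q[t]-c_p[t]$, with $c_p$ padded by zeros. Expanding the order-$q$ objective about its minimizer gives

$$Z[t]:=E_p(t-1)-E_q(t-1)=d[t]^TR_q[t]\,d[t]\ge0.$$

By (2), with all terms on the right taken at time $t$,

$$Z[t+1]-Z[t]=(e_p^2-e_q^2)+\frac{e_q^2h_q}{1+h_q}-\frac{e_p^2h_p}{1+h_p}. \tag{9}$$

On $\mathcal G$ the first term is $\pm(\Delta^2-2\xi\Delta)$, with one sign for the whole cell. Within the cell $\|\phi_k\|^2=k$, so (6) gives

$$\frac{k}{(1+\epsilon)t}\le h_k\le\frac{k}{(1-\epsilon)t}\le\epsilon,\qquad1-\epsilon\le|e_k|\le1+\epsilon.$$

Thus $e_k^2h_k/(1+h_k)$ is within $4\epsilon k/t$ of $k/t$. The last two terms of (9) contribute at least $(1-8\epsilon M)/t\ge0.99/t$. For $2\tau\le t<3\tau$, summation gives

$$Z[t]\ge0.99\ln2-10^{-4}-0.2>0.48,\qquad\text{and so}\qquad\|d[t]\|\ge0.38/\sqrt\tau.$$

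We next show that this separation appears in the predictions. The vector $\phi_q[t+M]$ consists of samples from times $t,\dots,t+M-1$, whereas $d[t]$ is determined before time $t$. For a vector $\phi$ of fair signs, $(d^T\phi)^2$ has mean $\|d\|^2$ and second moment at most $3\|d\|^4$. The Paley–Zygmund inequality gives $|d^T\phi|\ge\|d\|/2$ with probability at least $3/16$. Under $P_\theta$, each pattern of $M$ signs has conditional probability at least $(1-\epsilon)^M2^{-M}$. Hence

$$\mathcal B_t=\big\{|d[t]^T\phi_q[t+M]|\ge\|d[t]\|/2\big\}$$

has probability at least $0.18$, and $\mathcal G\cap\mathcal B_t$ has probability at least $0.15$.

On $\mathcal G$, (3) and (6) give $\|d[t+M]-d[t]\|\le2M^{3/2}/\tau$. On $\mathcal G\cap\mathcal B_t$ it follows that

$$|\Delta[t+M]|\ge0.19/\sqrt\tau-2M^2/\tau\ge0.18/\sqrt\tau.$$

Summing over the $\tau$ values of $t$, we obtain $\mathbb E_\theta\{V[4\tau]\,1_{\mathcal G}\}\ge0.15\,(0.18)^2>10^{-4}$. This contradicts the definition of $\mathcal G$ and proves (8).

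By (8), the conditional mean of $e^{-V[4\tau]/4}$ is at most $e^{-4\kappa}$ for an absolute $\kappa>0$. The conditional probabilities of $\{\sigma\le n'\}$ form a martingale. By Lemma 2 and Doob's inequality, the probability that one of them exceeds $0.01$ is at most $200M^2/\sqrt N$. Attach to each of the $H$ cells the indicator that this conditional probability is at most $0.01$ at its start. Conditioning on the cells one at a time, from last to first, proves the lemma. ■

We now turn this source into a bound on $\rho_n$. Let $\Theta$ consist of schedules that are constant on cells and have at most $J$ stretches. Draw $\theta$ uniformly, and present the preamble, then the samples from $P_\theta$ before $\sigma$, and then zeros.

During the final zeros, $r_k$ is frozen and $R_k$ does not decrease. The bound $|\hat x_k|\le\epsilon$ in (6) therefore persists, and the predictions vanish after $M$ steps. The schedule loses at most $M\epsilon^2$ in this part. For the middle part, apply Lemma 1 to $\hat x[t]\,1\{t<\sigma\}$ and use Lemma 3. Since a supremum is at least an average,

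$$\rho_n(\Theta)\ge2(1-\epsilon^2)\ln|\Theta|-4\max_\theta\ln\Big(\sum_{\theta'}e^{-\kappa H(\theta,\theta')}+4\sqrt M\,\epsilon\,|\Theta|\Big)-M\epsilon^2. \tag{10}$$

### C. Fixed and Growing Orders

*Proof of Theorem 1:* The upper bound is (1) applied to the clipped predictors.

For the lower bound take $J=1$, so that $H=m$ for distinct schedules. If (5) holds, (10) gives

$$\rho_n(\Theta_{\rm fix})\ge2\ln M-2\epsilon^2\ln M-4Me^{-\kappa m}-16M^{3/2}\epsilon-M\epsilon^2.$$

This has the required form with $\gamma=\min(\kappa/3,1/32)$. If (5) fails, then $n^{-\gamma}\ge1/(200M)$, and the claimed bound is negative once $C\ge400$. ■

*Proof of Theorem 2:* For the lower bound we may assume that $M\le\sqrt{\ln n}$ and that $n$ exceeds an absolute constant, since otherwise the bound is negative for suitable $C$. Then (5) holds with $J=M$.

Form $M-1$ consecutive groups of $g=\lfloor m/(M-1)\rfloor\ge(\ln n)/(6M)$ cells each. Let $\Theta\subset\Theta_{\rm up}$ consist of the schedules that, for each $k<M$, pass from order $k$ to $k+1$ at the start of some cell $i_k$ in group $k$. Then $|\Theta|=g^{M-1}$ and $H(\theta,\theta')=\sum_k|i_k-i_k'|$, so

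$$\sum_{\theta'}e^{-\kappa H(\theta,\theta')}\le(1+2/\kappa)^{M-1}.$$

Since $\ln|\Theta|\le\sqrt{\ln n}\,\ln\ln n$, each of $4\sqrt M\epsilon|\Theta|$, $\epsilon^2\ln|\Theta|$, and $M\epsilon^2$ is at most one. Thus (10) gives $\rho_n(\Theta_{\rm up})\ge2(M-1)(\ln g-C')$ for an absolute $C'$, which suffices.

For the upper bound, let $F_k(t)$ be the least error through time $t$ of a nondecreasing schedule with values at most $k$. Then $F_1(t)=l_t(\hat x_1)$ and

$$F_k(t)=\min_{0\le\tau\le t}\big\{F_{k-1}(\tau)+l_t(\hat x_k)-l_\tau(\hat x_k)\big\}. \tag{11}$$

No such schedule beats the batch error, that is, $F_k\ge E_k$. Indeed, (2) gives $l_t(\hat x_k)-l_\tau(\hat x_k)\ge E_k(t)-E_k(\tau)$, which settles $k=1$. For $k>1$, combine this with (11) and $F_{k-1}(\tau)\ge E_{k-1}(\tau)\ge E_k(\tau)$. It follows from (4) that

$$G_k(t):=\max_{0\le\tau\le t}\big\{l_\tau(\bar x_k)-F_{k-1}(\tau)\big\}\in[0,4k\Lambda].$$

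Since clipping does not increase any error, (11) also gives $F_k(t)\ge l_t(\bar x_k)-G_k(t)$.

We construct predictors $U_k$ with values in $[-1,1]$ such that $l_t(U_k)\le F_k(t)+\omega_k$ for all $t\le n$. Take $U_1=\bar x_1$ and $\omega_1=0$. Given $U_{k-1}$, define a candidate for each integer $0\le j\le4k\Lambda$. Candidate $j$ follows $U_{k-1}$ through the first time $\tau_j\ge0$ at which $l_{\tau_j}(\bar x_k)-F_{k-1}(\tau_j)\ge j$, and follows $\bar x_k$ afterwards.

For $j=\lfloor G_k(t)\rfloor$ we have $\tau_j\le t$, and the error of candidate $j$ through time $t$ is at most

$$F_{k-1}(\tau_j)+\omega_{k-1}+l_t(\bar x_k)-l_{\tau_j}(\bar x_k)\le l_t(\bar x_k)-j+\omega_{k-1}\le F_k(t)+1+\omega_{k-1}.$$

Let $U_k$ aggregate the candidates. By (1), we may take $\omega_k=\omega_{k-1}+1+2\ln(1+4k\Lambda)$. The predictor $U_M$ then attains the stated bound. ■

### D. Falling Orders and Selection

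The remaining proofs use *pulse trains*. After a preamble of $N\ge0$ blocks, with $N$ now free, place signs $y_0,y_1,\dots$ at spacing $M$, with zeros between them.

All products at lags below $M$ vanish, so orders $1,\dots,M-1$ always predict zero and $R_M$ is diagonal. Order $M$ predicts zero at $y_0$ and between pulses. It predicts $y_i$ by $a_iy_{i-1}$, where

$$u_i=y_iy_{i-1},\qquad S_i=u_1+\dots+u_i,\qquad a_i=\frac{S_{i-1}}{\nu+i-1},\qquad\nu=\delta+N.$$

Predicting $y_i$ is equivalent to predicting $u_i$. Since $|a_i|<1$, clipping plays no role. By (2), the lead of order $M$ over the other orders after pulse $T$ is

$$D_T=\sum_{i\le T}(2a_iu_i-a_i^2)=\frac{S_T^2}{\nu+T}-\sum_{i\le T}\frac{(u_i-a_i)^2}{\nu+i}. \tag{12}$$

*Proof of Theorem 3:* There are at most $M^2n$ schedules in $\Theta_{\rm one}$, so (1) gives the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$. If each $u_i$ has conditional mean $a_i$, the signs form a Pólya urn. Then $a_i$ converges almost surely to $2\beta-1$, where $\beta$ has the Beta$(\nu/2,\nu/2)$ law. This limit has no atoms, mean zero, and variance $1/(\nu+1)$. We can therefore choose constants $N$ and $\eta\in(0,\epsilon/4)$ such that, for all large $T$,

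$$2\eta<|a_{T+1}|<\epsilon/2\quad\text{with probability at least }1-\epsilon. \tag{13}$$

Let $T=\lfloor n/(3M)\rfloor$ and $K=\lfloor\eta T/2\rfloor$, and draw $\theta$ uniformly from $\{1,\dots,K\}$. Let $y_0$ be a fair sign. Give $u_i$ conditional mean $a_i$ for $i\le T+\theta$ and mean zero for $T+\theta<i\le T+K$, and finish with zeros. The schedule that drops from order $M$ to order $1$ after pulse $T+\theta$ always predicts the conditional mean. No predictor gains on it in conditional expectation at any time.

Since $|a_{i+1}-a_i|\le2/i$, the event in (13) forces $\eta\le|a_i|\le\epsilon$ for $T<i\le T+K$. On these pulses $V_{\theta\theta'}\ge\eta^2|\theta-\theta'|$. Given any such past, Lemma 1 yields expected redundancy at least $2(1-\epsilon^2)\ln K-O(1)$. Hence $\rho_n(\Theta_{\rm one})\ge2(1-\epsilon)(1-\epsilon^2)\ln n-O(1)$, and $\epsilon$ was arbitrary. ■

*Proof of Theorem 4:* The upper bound follows from (4) and $l_n(\hat x_k)\ge E_k(n)\ge E_M(n)$.

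For the lower bound, take $N=0$ and $T=\lfloor(n-1)/M\rfloor$. Give $u_i$ conditional mean $a_i/2$, halfway between the two available predictions. All orders then have the same conditional expected error at every time. Every selection rule thus has the expected total error of order $1$, and its expected redundancy is $\mathbb E\max(D_T,0)$.

Put $\xi_i=u_i-a_i/2$, which has conditional variance $1-a_i^2/4$. Then

$$S_T=\Pi_T\sum_{i\le T}\frac{\xi_i}{\Pi_i},\qquad\Pi_i=\prod_{j\le i}\Big(1+\frac1{2(\nu+j-1)}\Big),$$

and $\Pi_i/\sqrt i$ tends to a positive constant. It follows that $\mathbb ES_i^2=O(i\ln i)$, so $\mathbb Ea_i^2\to0$.

Consequently, $S_T/\sqrt{T\ln T}$ is a sum of martingale differences that are uniformly $O(1/\sqrt{\ln T})$, and whose total conditional variance tends to one in probability. By the martingale central limit theorem [17, Cor. 3.1], it converges in law to a standard normal variable $\zeta$.

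Since $|(u_i-a_i)^2-1|\le3|a_i|$, the last sum in (12), divided by $\ln T$, tends to one in mean. Hence $D_T/\ln T$ converges in law to $\zeta^2-1$. By Fatou's lemma,

$$\liminf_{T\to\infty}\frac{\mathbb E\max(D_T,0)}{\ln T}\ge2\int_1^\infty(z^2-1)\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\sqrt{\frac2{\pi e}}.$$

Some sequence attains at least the average, and $\ln T=\ln n-O(1)$. ■

On all the sequences presented above, every RLS prediction lies in $[-A,A]$. The four lower bounds therefore also hold when the competitors are clipped, as in the proof in [1].

## IV. ALGORITHMIC ISSUES

The predictor $U_M$ of Theorem 2 appears to need $K_k=1+\lfloor4k\Lambda\rfloor$ candidates at stage $k$. However, all candidates that have switched make the same prediction, and all that are waiting share both a prediction and a weight. It suffices to store the number $s_k$ that have switched, their total weight $\beta_k$, and the weight $\alpha_k$ of one waiting candidate.

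For two groups with weights $w_1,w_2$ and predictions $f_1,f_2$, the aggregating algorithm [6] outputs

$$\operatorname{mix}(w_1,f_1;w_2,f_2)=\frac12\ln\frac{\sum_iw_ie^{-(1-f_i)^2/2}}{\sum_iw_ie^{-(1+f_i)^2/2}}.$$

Table I gives the resulting order recursion. Like the weighting in [1], it adds $O(M)$ operations per sample to the computation of the RLS outputs.

**TABLE I.** Predictor for growing orders ($A=1$). Loops run over $k=2,\dots,M$ in increasing order.

| Step | Computation |
|---|---|
| Initialize | $F_1=0$; for each $k$, $\alpha_k=\beta_k=s_k=1$ and $F_k=\bar L_k=0$ |
| Predict | $U_1=\bar x_1$; for each $k$, $U_k=\operatorname{mix}((K_k-s_k)\alpha_k,U_{k-1};\beta_k,\bar x_k)$; output $U_M$ |
| Update errors | $F_1\leftarrow F_1+e_1^2$; for each $k$, $F_k\leftarrow\min(F_{k-1},F_k+e_k^2)$ and $\bar L_k\leftarrow\bar L_k+(x-\bar x_k)^2$ |
| Update weights | for each $k$, $\alpha_k\leftarrow\alpha_ke^{-(x-U_{k-1})^2/2}$ and $\beta_k\leftarrow\beta_ke^{-(x-\bar x_k)^2/2}$ |
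| Switch | for each $k$, $s=\max(s_k,1+\lfloor\bar L_k-F_{k-1}\rfloor)$, then $\beta_k\leftarrow\beta_k+(s-s_k)\alpha_k$ and $s_k\leftarrow s$ |

One further use of (1) combines $U_M$ with the predictor of Theorem 1. A single predictor then meets both upper bounds to within $2A^2\ln2$.

## V. EXAMPLES

Both examples are pulse trains with $A=1$, $N=0$, and fixed $M$ and $\delta$.

The first shows that a growing order can be worth much more than it costs. Let $T$ be even and $n=1+2TM$. Let $u_i$ alternate in sign for $i\le T$ and equal $+1$ afterwards. By (12), $D_T=-\ln T+O(1)$, while $D_{2T}>0$ for large $T$. The best fixed order is therefore $M$, and the schedule that uses order $1$ through pulse $T$ and order $M$ afterwards beats it by $\ln T+O(1)$. By Theorem 2, the predictor of Table I beats every fixed order on this sequence by at least $\ln n-O(\ln\ln n)$.

The second shows that PLS, which selects an order with the least sequential error so far, is far from the best selection rule. We use the adversary that contradicts a deterministic predictor at each step, as in [20]. Let $u_i=-\operatorname{sgn}a_i$ when PLS selects order $M$, and $u_i=\operatorname{sgn}a_i$ otherwise, with $\operatorname{sgn}0=1$. Ties may be broken by any deterministic rule.

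The lead $D_i$ cannot rise when it is positive or fall when it is negative, so $|D_i|\le3$ throughout. Equation (12) first gives $S_i^2=O(i\ln i)$, so that $a_i\to0$. It then gives $S_i^2\sim i\ln i$, that is, $|a_i|\sim\sqrt{(\ln i)/i}$. Since PLS takes the worse prediction at every pulse, its redundancy after $T=\lfloor(n-1)/M\rfloor$ pulses is

$$\frac12\sum_{i\le T}|2a_iu_i-a_i^2|+\frac12|D_T|\sim\sum_{i\le T}|a_i|\sim2\sqrt{\frac{n\ln n}{M}}.$$

On the same sequence, the weighted average of [1] has redundancy at most $8\ln M$.

## VI. CONCLUDING REMARKS

For long sequences, the model order term in [1] can be reduced by the known factor of four and no further, and no selection rule keeps it bounded. The guarantee can, however, be extended to every growing order at a cost of about $2A^2\ln\ln n$ per stage. This cost is optimal, and a single fall in the order raises it to the scale of $\ln n$.

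Several points remain open. The leading terms in Theorem 2 are shown to agree only when $\ln M=o(\ln\ln n)$. Theorem 4 gives the rate for fixed $M$ but not the exact constant. The upper bounds in these two theorems use the fact that the competitors are unclipped and have no forgetting factor. Finally, the constants $C$ and $\gamma$ have not been optimized, so the lower bounds in Theorems 1 and 2 say little about short data records.
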